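# Neural death and stable chaos in a random integrate and fire network

Claude

*Autonomous unpublished manuscript*

### Rigorous lifetimes for a small leak factor.

**Abstract.** We consider the discrete time leaky integrate and fire network with threshold $\theta$, reset to zero, no external current, and independent centred Gaussian weights of variance $J^2/N$. It starts from a random spiking pattern. The leak factor $\gamma$, the fraction of the potential kept at each step, is assumed smaller than a positive constant that depends on $J/\theta$ and on the initial activity, but not on $N$. We prove that the lifetime of the activity jumps at an explicit coupling $J_c\approx2.46\,\theta$. With high probability, below $J_c$ the network is silent after $O(\log\log N)$ steps. Above $J_c$, if the initial activity exceeds an explicit level, it stays active for $\exp(N^{10^{-6}})$ steps. During this time, after a short relaxation, it never comes close to an earlier spiking pattern, and changing any single spike separates the rasters macroscopically.

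---

A network of integrate and fire neurons looks different according to which limit is taken first. At fixed size and large time it is simple. Cessac [1] showed that the discrete time model of Soula, Beslon and Mazet [2] contracts away from the firing threshold. He also showed that its $\omega$-limit set consists of finitely many stable cycles when it stays away from this threshold. At fixed time and large size, with random weights, mean-field arguments and simulations [1,2] indicate a transition from neural death to an activity that cannot be told from chaos.

The explanation proposed in [1] is that the periodic regime is reached only after an enormous time. This scenario is called *stable chaos* [3,4,5]. It raises three questions.

- Does the activity of a given large network really last, although the silent state is absorbing?
- Does it avoid falling quickly on a short cycle?
- Does one spike matter, although small perturbations are damped?

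For binary networks without leak, an annealed approximation predicts exponentially long closing times [6], and mean numbers of cycles are computed in [7]. Rigorous bounds for finite-state neurons on random graphs are given in [8]. Rigorous mean-field theory [9] concerns a fixed time horizon. The basic difficulty is that each step uses the weight matrix in one new direction, so that the usual conditioning argument [10] runs out of randomness after $N$ steps.

We answer the three questions up to a stretched-exponential time, for small $\gamma$. The source of randomness is the singularity set of [1]. When a potential comes unusually close to threshold, the outcome depends on digits of the weights that have not yet mattered, and it behaves like a fair coin. We replace the threshold by a narrow band in which a coin is tossed, and we double the band repeatedly. In the end only short pieces of raster need to be studied.

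Reusing limited randomness scale by scale, with a union bound over the current state, is an idea from space-bounded computation [11], applied to iterated maps in [12]. Lemma 8 is modelled on memory lower bounds such as [13]. No result of these three papers is used.

Section 1 states the results and Section 2 treats the mean-field equations. Section 3 introduces the bands, Section 4 treats the widest ones, and Section 5 is the induction. Section 6 returns to the deterministic network.

## 1 General context.

### 1.1 Model definition.

Fix $\theta>0$, $J>0$ and $\gamma\in[0,1)$. The potentials obey

$$V_i(t+1)=\gamma V_i(t)\,(1-\eta_i(t))+\sum_{k=1}^NW_{ik}\eta_k(t),\qquad \eta_i(t)=1_{\{V_i(t)\ge\theta\}},\tag{1}$$

where the $W_{ik}$ are independent $\mathcal N(0,J^2/N)$ variables. The vector $\eta(t)$ is a *pattern*, and the sequence of patterns is the *raster*. Initially the $V_i(0)$ are independent of each other and of $W$. Each equals $\theta$ with probability $x_0\in(0,1)$, and $0$ otherwise. A *flip* at $(t,i)$ replaces $\eta_i(t)$ by $1-\eta_i(t)$, after which (1) resumes.

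Let $\Phi$ be the normal distribution function, and put

$$\varphi(x)=\Phi\Big(-\frac{\theta}{J\sqrt x}\Big),\qquad J_c=\frac{\theta}{\max_{y>0}y\sqrt{\Phi(-y)}}\approx2.46\,\theta .$$

The function $y\sqrt{\Phi(-y)}$ is strictly log-concave. So for $J<J_c$ all orbits of the increasing map $\varphi$ tend to $0$. For $J>J_c$ it has two positive fixed points $x_-<x_+$, with $\varphi'(x_+)<1$. Orbits below $x_-$ tend to $0$, and orbits above $x_-$ tend to $x_+$. This is the saddle-node picture of [2] at $\gamma=0$.

### 1.2 Main results.

Write $\langle x,y\rangle=\frac1N\sum_ix_iy_i$ and $\|x\|^2=\langle x,x\rangle$. "Whp" means with probability tending to $1$ as $N\to\infty$. Put
$$D=\lceil N^{10^{-6}}\rceil,\qquad T=\lceil e^D\rceil .$$

**Theorem 1 (neural death).** *Assume $J<J_c$, or $J>J_c$ and $x_0<x_-$. There are $\gamma_0,C>0$, depending only on $J/\theta$ and $x_0$, such that for each $\gamma\in[0,\gamma_0]$, whp no neuron fires after time $C\log\log N$.*

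**Theorem 2 (stable chaos).** *Assume $J>J_c$ and $x_0>x_-$. There are $\gamma_0,c>0$, depending only on $J/\theta$ and $x_0$, such that the following holds whp for each $\gamma\in[0,\gamma_0]$. There is a vector of firing rates $p=p(W)\in[0,1]^N$, with $\langle p,\mathbf 1-p\rangle\ge c$, such that for all times $t,t',t_1$ in $[4D^{10},T]$:*

1. ***Survival.*** *$|\langle\eta(t)-p,\mathbf 1\rangle|\le N^{-1/5}$.*
2. ***No recurrence.*** *If $t\ne t'$, then $\eta(t)$ and $\eta(t')$ differ in at least $cN$ neurons. If $|t-t'|\ge D$, then $|\langle\eta(t)-p,\eta(t')-p\rangle|\le2N^{-1/5}$.*
3. ***Sensitivity.*** *Let $\tilde\eta$ be the raster obtained by flipping any one neuron at time $t_1$. If $t\ge t_1+D$, then $\tilde\eta(t)$ and $\eta(t')$ differ in at least $cN$ neurons.*
4. ***Stability.*** *$|V_i(t)-\theta|\ge e^{-2D^9}$ for all $i$.*

**Remarks.** By item 2, the transient and the period of the raster add up to at least $T/2$. By item 4, a perturbation of the potentials smaller than $e^{-2D^9}$, made in this time range, changes no spike up to time $T$ and decays geometrically. In particular, for $\gamma=0$ the change between the two behaviours occurs exactly at $J_c$.

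### 1.3 Conventions.

Rescale so that $J=1$. Constants $c,C$ depend only on $\theta$ and $x_0$. Small constants $r_0\gg r_1\gg r_2\gg r_3\gg\gamma_0$ are chosen in this order. A factor multiplying one of them depends only on the earlier ones. We take $N$ large, omit integer parts, and set

$$\begin{gathered}\delta=N^{-1/5},\quad\delta_1=N^{-1/20},\quad\varepsilon=\delta D^{-1/4},\quad s_0=N^{3/5}D^{-4},\quad j=\sqrt N D^{-216},\\ L=D^{10},\quad a_*=e^{-3D^9},\quad\rho=\frac{j}{ND^{13}},\quad H=D^{79},\quad q=D^{156},\quad\chi=\frac1{20q},\quad\beta=\frac1{qL},\\ g_1=jD^{11},\quad g_2=jD^{34},\quad g=jD^{211},\quad G=gD^2,\quad R=ND^{21},\quad K=ND^{76}.\end{gathered}$$

All powers of $D$ that occur are less than $N^{0.001}$. Except in the proof of Theorem 1, we assume $J>J_c$ and $x_0>x_-$.

## 2 Preliminary results.

### 2.1 Gaussian conditioning.

Add $N^{0.56}$ orthonormal vectors $e_1,e_2,\dots$ to $\mathbb R^N$. Extend $W$ to an operator $\hat W$ that sends them to independent standard Gaussian vectors of $\mathbb R^N$. We *observe* $x$ by revealing $\hat Wx$.

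Suppose each observed vector is chosen from the earlier observations, and let $U$ be their span. Then, conditionally, $\hat W=\hat WP_U+\tilde WP_U^\perp$, where $P_U$ is the orthogonal projection and $\tilde W$ is an independent copy. We shall always have $\dim U\le N^{0.56}$.

**Lemma 1.** *Fix $n\ge1$ and $r>0$. Let $B_1,\dots,B_n$ be deterministic operators of bounded norm, $y$ a unit vector, and $E$ a subspace of dimension $o(N)$. Then $\|P_E\tilde WB_n\cdots\tilde WB_1y\|\le r$ outside probability $e^{-c(n,r)N}$.*

*Proof.* Reveal the products successively. Suppose the current one is, up to a small error, a bounded multiple of a new Gaussian vector. Its image by the next $B_l$ is then almost orthogonal to the vectors already observed, so the next product has the same form. A new Gaussian vector is also almost orthogonal to $E$. Each estimate fails with exponentially small probability. ∎

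### 2.2 The mean-field map at $\gamma=0$.

Let $f(u,v)=\Phi((u-\theta)/\sqrt v)$, acting on each coordinate, and put
$$\mathcal F(m)=f\big(Wm,\langle m,\mathbf 1-m\rangle\big),\qquad m_t=\mathcal F^t(x_0\mathbf 1).$$
The images by $W$ of the Gram–Schmidt basis of $m_0,m_1,\dots$ are independent Gaussian vectors. By the law of large numbers, $\langle m_t,\mathbf 1\rangle\to x_t$ and $\langle m_t,m_s\rangle\to y_{ts}$, with
$$x_{t+1}=\varphi(x_t),\qquad y_{t+1,s+1}=\mathbb P(\xi\ge\theta,\ \xi'\ge\theta).$$
Here $\xi,\xi'$ are centred Gaussians with variances $x_t,x_s$ and covariance $y_{ts}$.

When both variances equal $x_+$, the second recursion is given by an increasing, strictly convex map $\Gamma$ of $[0,x_+]$. It has $\Gamma(0)>0$, $\Gamma(x_+)=x_+$ and $\Gamma'(x_+)=\infty$. So it has a fixed point $y_*<x_+$ that attracts $[0,x_+)$, and $\lambda_0^2:=\Gamma'(y_*)<1$.

Moreover $x_{t+1}-y_{t+1,t+1}\ge c\sqrt{x_t-y_{tt}}$, so these differences stay bounded below. Hence $y_{tt}$ and $y_{t,t+1}$ both tend to $y_*$. Thus $\|m_{t+1}-m_t\|$ is whp as small as we like, for a large fixed $t$.

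Given $(m,u)$, put $v=\langle m,\mathbf 1-m\rangle$, $\Lambda=\operatorname{diag}\partial_1f(u,v)$ and $\alpha=\partial_2f(u,v)$. Write $\|\Lambda\|_2$ for the norm of the diagonal as a vector. An *$r$-Jacobian at $(m,u)$* is an operator
$$\Lambda'W+\alpha'\langle b',\cdot\rangle,\qquad\text{with}\quad\|\Lambda'-\Lambda\|_2,\ \|\alpha'-\alpha\|,\ \|b'-(\mathbf 1-2m)\|\le r,$$
where $\Lambda'$ is diagonal with entries in $[0,2/\sqrt{x_+-y_*}]$. For the points $m$ considered below, the derivatives of $\mathcal F$ within distance $cr$ of $m$ are $r$-Jacobians at $(m,Wm)$.

**Proposition 1.** *There is $\lambda<1$ such that whp $W$ has the following properties. We then call $W$* stable.

*(a) $\|W\|\le3$. For every $x\in\{0,\pm1\}^N$ with $\|x\|\le r_0$, at least half the coordinates of $Wx$ have modulus $\ge\|x\|/2$.*

*(b) $\mathcal F$ has a fixed point $p^0$ with $\|m_t-p^0\|\le C\lambda^t$, and $\langle m_t,\mathbf 1-m_t\rangle\ge c$ for all $t$.*

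*(c) At $(p^0,Wp^0)$ we have $\|\Lambda\|_2\le\lambda$, and any product of $k$ $r_0$-Jacobians has norm at most $C\lambda^k$.*

*Proof.* Item (a) follows from the usual norm bound, a binomial estimate and a union bound.

Work at $(m,u)=(m_{t_0},Wm_{t_0})$ with $t_0$ large. The constants in the next three steps do not depend on $t_0$. Let $P$ project on the span of $m_0,\dots,m_{t_0}$, and write $W=WP+\tilde WP^\perp$. By Gaussian integration by parts, $\|\Lambda\|_2$ is close to $\lambda_0$. Fix $\lambda<1$ larger than $\lambda_0$ and $\varphi'(x_+)$.

*The observed part.* Let $A=\Lambda WP+\alpha\langle\mathbf 1-2m,\cdot\rangle$ and $\Theta x=(\langle\mathbf 1,x\rangle,2\langle m,x\rangle)$. We have $WPx=u\langle m,x\rangle/\|m\|^2+\xi$. The empirical law of $\xi$ is asymptotically Gaussian, independent of $u$, with variance at most $\|x\|^2$.

Since $m$ is close to a coordinatewise function of $u$, we get, up to errors that are arbitrarily small multiples of $\|x\|$,
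$$\Theta Ax=\mathsf T\,\Theta x,\qquad\|Ax\|\le\lambda_0\|x\|+C|\Theta x| .$$
Here $\mathsf T$ is the derivative at $(x_+,y_*)$ of the recursion for $(x_t,y_{tt})$. It is triangular, with eigenvalues $\varphi'(x_+)$ and $\lambda_0^2$. Hence $\|A^n\|\le C\lambda^n$.

*The independent part.* We use the following case of [14, Theorem 2.1]. Let $X=A_0+\sum\mathcal N_lA_l$ be a Hermitian Gaussian matrix of size $2N$. Assume $\|\sum_{l\ge1} A_l^2\|=O(1)$, and that the covariance matrix of its entries has norm $O(1/N)$. Then whp its spectrum lies within $o(1)$ of that of its free model, in which the $\mathcal N_l$ are replaced by free semicircular variables.

Write each semicircular variable as a creation plus an annihilation operator. The free model of $\Lambda\tilde W$ becomes $\Lambda S+\Lambda S'$, with $\|\Lambda S\|=\|S'\Lambda\|=\|\Lambda\|_2$ and $S'\Lambda S=\Lambda/N$. So its $n$-th power has norm at most $C(n+1)\|\Lambda\|_2^n+o(1)$, and its resolvent is bounded on $|\zeta|\ge\lambda$.

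Apply the quoted theorem to the Hermitian dilation of $\Lambda\tilde W-\zeta$, for $\zeta$ in a finite net. The resolvent of $\Lambda\tilde W$ is then bounded there too, and Cauchy's formula gives $\|(\Lambda\tilde W)^n\|\le C\lambda^n$.

*Products.* Fix $k$. Below, "small" means tending to $0$ with $r_0$. For $k$ given $2r_0$-Jacobians, the entries of the $\Lambda_l'-\Lambda$ are small outside a set of $O(kr_0N)$ coordinates. The restriction of $WP$ to such a set of rows is small. So the $l$-th Jacobian equals $A+B_l$ up to a small error, where $B_l=\Lambda_l'\tilde WP^\perp$.

Call a subspace *thin* if it is spanned by $O(kr_0N)$ coordinate vectors together with the row and column spaces of $A$, $P$ and $P\Lambda$. By Lemma 1 and a net argument, $P_E\tilde W(\Lambda\tilde W)^nP_{E'}$ is small for all thin $E,E'$ and $n\le k$.

Up to a small error, $P^\perp\Lambda_l'$ equals $\Lambda$ plus a bounded operator between thin subspaces. In the expansion of a product, any term with two thin factors separated by a $\tilde W$ is small. Therefore $AB\cdots BA$ is small, and a product of $n$ factors $B_l$ has norm at most $Cn\lambda^n$, up to a small error.

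Only the words $B\cdots B\,A^n\,B\cdots B$ remain, and they contribute at most $Ck^4\lambda^k$. Choose $k$, and then $r_0$, so that all products of $k$ Jacobians have norm at most $1/4$.

Thus $\mathcal F^k$ contracts a ball of fixed radius around $m$. For $t_0$ large it preserves this ball and has a fixed point $p^0$ very close to $m$. By uniqueness $\mathcal F(p^0)=p^0$. Items (b) and (c) follow after increasing $\lambda$. ∎

We record two consequences. First, suppose $\|\tilde m_{t+1}-\mathcal F(\tilde m_t)\|\le C\gamma_0$ for all $t$. By induction,

$$\|\tilde m_t-p^0\|\le C(\gamma_0+r_2\lambda^t)\ \text{ if }\|\tilde m_0-p^0\|\le Cr_2,\qquad\|\tilde m_t-m_t\|\le C\gamma_0\ \text{ if }\tilde m_0=m_0.\tag{2}$$

Second, let $\sigma^2=\langle p^0,\mathbf 1-p^0\rangle$, and let $\xi,\xi'$ be centred Gaussians with variance $\sigma^2$ and covariance $\varrho$. Let $\psi(\varrho)$ be the average over $i$ of the covariance of the events $(Wp^0)_i+\xi\ge\theta$ and $(Wp^0)_i+\xi'\ge\theta$.

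The Hermite expansion shows that $\psi$ is a power series with nonnegative coefficients. Also $\psi(0)=0$, $\psi'(0)\le\lambda^2$ and $\psi(\sigma^2)=\sigma^2$. Hence

$$|\psi(\varrho)|\le\lambda^2|\varrho|+(1-\lambda^2)\varrho^2/\sigma^2.\tag{3}$$

### 2.3 One step of the network, and neural death.

Let $p\in[0,1]^N$ and $h$ be known vectors, with $\mathbf 1,p\in U$. Write the current pattern as $\eta=p+z$. Suppose the next potentials are $\gamma X+h+\hat W\hat z$, where $X$ is known and $\hat z=z+\varsigma e_l$, with $e_l$ unused and $0\le\varsigma\le1/N$. Suppose the next pattern $\eta'=p+z'$ obeys the threshold rule except at $\sqrt N$ neurons at most. Equation (1) is the case $p=h=0$, $\varsigma=0$.

Let $m$ be the vector of conditional probabilities that the potentials reach $\theta$. Observe $\hat z$, then $m$, and call the new span $U'$.

**Lemma 2.** *Outside conditional probability $e^{-cN\varepsilon^2}$,*
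$$P_{U'}z'=m-p+O(\varepsilon),\qquad\|\eta'-m\|^2=\langle m,\mathbf 1-m\rangle+O(\varepsilon).$$
*The same holds for the initial pattern, with $m=m_0$. If moreover $\|\hat W\|$ and the vectors $X$ are bounded in norm, $\|h-Wp\|=o(1)$ and $\langle m,\mathbf 1-m\rangle\ge c$, then the next vector $m'$ satisfies $\|m'-\mathcal F(m)\|\le C\gamma_0$.*

*Proof.* The space $U'$ is determined before the new Gaussian vector is drawn. Up to an error $N^{-1/4}\le\varepsilon$, the vector $\eta'-m$ has independent, centred, bounded coordinates. Apply Hoeffding's inequality, with a net of the unit sphere of $U'$.

The next potentials are conditionally independent Gaussians. Their mean vector is $Wm+O(\gamma_0)$ and their variance is $\langle m,\mathbf 1-m\rangle+O(\varepsilon)$. This gives the last claim. ∎

*Proof of Theorem 1.* Here $x_t\to0$, and $x_t>y_{tt}$ for each $t$. By Lemma 2 and the Lipschitz property of $\mathcal F$, the activity at a fixed time $t$ is whp within $C_t\gamma_0$ of $x_t$. So it falls below any given constant if $t$ is large and $\gamma_0$ is small.

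A neuron can fire only if its synaptic input is at least $(1-\gamma)\theta\ge\theta/2$. The probability that some set of $xN\ge1$ neurons gives such an input to $k=\lfloor x^{3/2}N\rfloor+1$ neurons is at most
$$\binom N{xN}\binom Nk e^{-k\theta^2/(8x)}\le e^{-c\sqrt N}\qquad(x\le c).$$
So from then on an activity $x$ is followed by an activity at most $x^{3/2}$. It vanishes within $O(\log\log N)$ steps. ∎

Return to the setting of Theorem 2. By Lemma 2 and (2), whp the conditional variances stay bounded below during the first $3L$ steps. Markov's inequality then gives, whp,

$$\text{for }1\le t\le3L,\text{ all the }|V_i(t)-\theta|\text{ exceed }N^{-2},\text{ and at most }j/D^2\text{ of them are below }4\rho.\tag{4}$$

### 2.4 The mean-field equations with leak and reset.

Fix a stable matrix, and a pair $(p,h)$ within $C\gamma_0$ of $(p^0,Wp^0)$. Let $\|\hat W\|\le5$ and $\mathbf 1,p\in U$. Given vectors $v_t\in U$ and a covariance $\Delta$, consider $N$ independent neurons
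$$V_{t+1}=\gamma X_t+u_t+\xi_t,\qquad u_t=h+\hat Wv_t,\qquad X_t=(1-\eta_t)V_t\quad(t\ge1),$$
with $\eta_t=1_{\{V_t\ge\theta\}}$ and $\|X_0\|\le C$. Each coordinate of $\xi$ is a centred Gaussian process with covariance $\Delta$. The mean-field equations are

$$v_t=P_U(\mathbb E\eta_t-p),\qquad\Delta_{ts}=\mathbb E\langle\eta_t-p,\eta_s-p\rangle-\langle v_t,v_s\rangle\qquad(t,s\ge1).\tag{5}$$

An *$\varepsilon'$-solution* is a pair $(v,\Delta)$ such that:

- (5) holds up to $\varepsilon'+C2^{-\min(t,s)}$;
- $\|v_t\|\le r_1$ and $|\Delta_{ts}-\sigma^21_{t=s}|\le r_1$;
- each $\xi_t$ has variance at least $\sigma^2/2$ given the earlier ones.

We also allow two *branches*. Each neuron is then duplicated, and $\Delta$ is the joint covariance of the two input sequences.

By Proposition 1(c), we can fix $k_*$ with the following property. If $\hat W$ is within $o(1)$ of the stable matrix on $\mathbb R^N$, then any product of $k_*$ $(r_0/2)$-Jacobians at $(p,h)$, formed with $\hat W$, has norm at most $1/4$. Call $U$ *contracting* if
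$$\|P_UA_{k_*}P_U\cdots A_1P_U\|\le1/2$$
for all such Jacobians with $b'\in U$.

**Lemma 3.** *If $U$ is contracting, any two $\varepsilon'$-solutions satisfy*
$$\|\mathbb E\eta_t-\mathbb E\eta'_t\|+\|v_t-v_t'\|+|\Delta_{ts}-\Delta'_{ts}|\le C\big(\varepsilon'+e^{-c\min(t,s)}\big).$$

*Proof.* Take two copies of one neuron with the same inputs after time $t$. Given the past, their next spikes differ with probability at most $C\gamma|X_t-X_t'|$. Also $|X-X'|\le|V-V'|+\theta1_{\eta\ne\eta'}$. So $\mathbb E|X-X'|$ contracts by a factor $C\gamma$ at each step. In particular $|\partial\,\mathbb E\eta_{t+1}/\partial u_{t-k}|\le C(C\gamma)^k$. For $k=0$ this derivative is a density, and lies in $[0,1/\sigma]$.

Let $\eta^{(k)}_{t+1}$ be the output when $X_{t-k}$ is replaced by $0$. For $k\ge1$, the difference $\eta^{(k)}_{t+1}-\eta^{(k-1)}_{t+1}$ depends on $k+1$ inputs. It is nonzero with probability at most $(C\gamma)^k(1+|u_{t-k}|)$.

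The covariance of these inputs has inverse of norm at most $C^k$, also along the segment from $\Delta$ to $\Delta'$. Differentiate the Gaussian density and use the Cauchy–Schwarz inequality. The expectation of the difference has gradient at most $(C\gamma)^{k/2}(1+|u_{t-k}|)^{1/2}$ in the means and covariances. The same argument applies to products of two spikes. The initial value $X_0$ contributes $O(2^{-t})$.

Let $d_t$ be the supremum of $\|v-v'\|$ over times $\ge t$. Let $d'_t$ be that of the off-diagonal $|\Delta-\Delta'|$ over pairs of times $\ge t$. Put
$$\mathcal R_t=\varepsilon'+2^{-t}+\sqrt\gamma\sum_{k\le t}2^{-k}(d_{t-k}+d'_{t-k}).$$
Up to the allowed error, $\Delta_{tt}=\langle p,\mathbf 1-p\rangle+\langle\mathbf 1-2p,v_t\rangle-\|v_t\|^2$. Change successively $u_t$, the earlier means, and the covariance. The bounds above give
$$\mathbb E\eta_{t+1}-\mathbb E\eta'_{t+1}=A_t(v_t-v_t')+O(\mathcal R_t),$$
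where $A_t$ is an $(r_0/2)$-Jacobian with $b'=\mathbf 1-2p-v_t-v_t'$.

The derivative of $\mathbb E\,\eta^{(0)}_{t+1}\eta^{(0)}_{s+1}$ in $\Delta_{ts}$ is the joint density of the two potentials at $(\theta,\theta)$. Its average over the neurons is at most $\lambda^2+Cr_1$. Therefore
$$d_{t+k_*}\le\tfrac12d_t+C\mathcal R_t,\qquad d'_{t+1}\le(\lambda^2+Cr_1)d'_t+Cd_t+C\mathcal R_t .$$
Without the $\sqrt\gamma$ terms this system is triangular and contracting. For $\gamma_0$ small, the claimed bound follows by induction on $t$. ∎

Now take $U=\mathbb R^N$ and $(p,h)=(p^0,Wp^0)$. Solve (5) exactly, starting from $v_0=X_0=0$ and $\Delta_{t0}=\sigma^21_{t=0}$. This gives a $0$-solution. Indeed, by induction, (2) gives $\|v_t\|\le C\gamma_0$, and (3) gives $|\Delta_{ts}|\le C\gamma_0$ for $t\ne s$. Each new conditional variance is at least $\sigma^2-\psi(\sigma^2/2)-C\gamma_0\ge\sigma^2/2$.

Compare this solution with its time shifts. By Lemma 3, $\mathbb E\eta_t$ converges to a vector $p$ within $C\gamma_0$ of $p^0$, and $\Delta$ converges to a stationary covariance $\Delta^*$.

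The *profile* of $W$ is the pair $(p,Wp)$ rounded to the grid $e^{-L}\mathbb Z$. There are $e^{O(NL)}$ profiles. If $(p,h)$ is a profile, then $(0,\Delta^*)$ is an $\varepsilon$-solution for every $U$. So is a pair of independent branches of this form. Consequently, for contracting $U$, every $O(\varepsilon)$-solution satisfies

$$\|\mathbb E\eta_t-p\|\le C(\varepsilon+e^{-ct}),\qquad|\Delta_{ts}|\le C(\varepsilon+e^{-c\min(t,s)})\ \text{ across branches.}\tag{6}$$

## 3 Randomized rasters.

### 3.1 Margins.

Fix a profile $(p,h)$. From now on $z=\eta-p$ and $\sigma^2=\langle p,\mathbf 1-p\rangle$. The *overlap* of two patterns is $|\langle z,z'\rangle|$. They are *near* if it exceeds $\delta_1$.

A *history* is a list of $L$ consecutive patterns. It determines the next potentials by

$$V_{t,i}=\sum_{k=1}^L\gamma^{k-1}\prod_{l=1}^{k-1}(1-\eta_{t-l,i})\,(h+Wz_{t-k})_i.\tag{7}$$

The profile is a parameter here: it is not recomputed when $W$ changes. For a raster of (1), taken silent at negative times, and for the profile of $W$ itself, (7) is correct up to $CNe^{-L}$. The *margin* of the *position* $(t,i)$ is $(2\eta_{t,i}-1)(V_{t,i}-\theta)$.

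A sequence of patterns is *spread* if each of its terms satisfies

$$|\langle z_t,\mathbf 1\rangle|\le\delta,\qquad\|z_t\|^2\ge\sigma^2/2,\qquad\sum_{0<t-t'<D}|\langle z_t,z_{t'}\rangle|\le r_3,\tag{8}$$

and, for every combination $y=\sum c_{t'}z_{t'}$ of at most $s_0$ terms with $t'\le t-D$,

$$\langle z_t,y\rangle^2\le\delta^2\Big(\|y\|^2+\frac1N\sum c_{t'}^2\Big).\tag{9}$$

For an integer $b\ge0$ we use the following terms.

- A history is *$b$-light* if at most $j$ of the next potentials are within $3(b+1)\rho$ of $\theta$.
- A *$b$-path* from a history is a continuation by fewer than $2^b$ patterns. It must have at most $g$ margins below $Ha_*$, and its non-final histories must be $(b-1)$-light.
- A history is *$b$-clean* if the last patterns of any two $b$-paths from it have overlap at most $\delta$, provided their first patterns differ and one of the paths has length at least $D$.
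- A history is *$b$-regular* if it is $b$-light and $b$-clean.

Put $b_0=\lceil\log_2T\rceil$.

### 3.2 Plans and runs.

A *plan* consists of a profile and the following data.

1. A rooted tree of depth at most $6T$. It is a path, or a *fork* made of a *stem* and two *arms*. A path is its own stem.
2. A root, either a fixed history or *random*. A random root is a silent past followed by a pattern with the law of $\eta(0)$. In that case the stem has length at least $L$, and the patterns before time $L$ are called *exempt*.
3. At most $G$ *forced* positions, with prescribed values.
4. A partition of the vertices into at most $10D$ paths, called *pieces*. Each piece has a label $b\le b_0$ and at most $2^b$ vertices. For a random root only the vertices from time $3L$ on are partitioned.
5. One of the following tests, or no test.

| Test | Condition | Strength |
|---|---|---|
| linear (path) | $\lvert\langle z_{\rm leaf},y\rangle\rvert>\frac\delta2\lVert y\rVert$ | $N^{3/5}/D$ |
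| local (path) | the leaf violates (8) | $N^{3/5}/D$ |
| fork | the arms start differently, one has length $\ge D$, and the leaves have overlap $>\delta$ | $\sqrt N/D$ |
| crowd (path) | the final history is not $b_0$-light | $j$ |

In a linear test, $y=y_0+\sum c_vz_v$. The sum is over at most $s_0$ vertices, each at least $D$ steps before the leaf, and $y_0$ is a fixed combination of centred patterns. All coefficients are integers, of total modulus at most $N^4$. There are $e^{O(NL)}$ plans.

A *width vector* $\mathbf a$ has entries $a_i\in a_*e^{5\chi\mathbb N}$ with $a_i\le\rho/H^2$. There are at most $N^N$ of them. Neuron $i$ is *saturated* if $3H^2a_i>\rho$. The *level* of $\mathbf a$ is $0$ if more than half the neurons are saturated. Otherwise it is
$$\Big\lceil\frac4N\sum_i\log_2\frac{\rho}{H^2a_i}\Big\rceil\le L .$$

Given $W$, $\mathbf a$ and a plan, the *coin process* fills the tree using (7). At an unforced position with $|V-\theta|<a_i$ it tosses a fair coin, and we call this position a *toss*. At the other unforced positions it applies the threshold rule.

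Call a position *rigid* if it is within $2L$ steps of the branch vertex of a fork, or among the first $3L$ steps from a random root.

**Definition.** A *run* is an outcome of the coin process with the following properties.

- **(R1)** No unforced position has $\big||V-\theta|-a_i\big|\le\chi a_i$.
- **(R2)** Along each branch the patterns are spread, including the root history but excluding leaves and exempt patterns. Non-leaf patterns on different arms have overlap at most $\delta$ if one of them is at least $D$ steps from the branch vertex.
- **(R3)** There is a stable matrix $W^0$ with the given profile, called an *anchor*, whose $i$-th row is within Euclidean distance $H(a_i-a_*)/(2\sqrt N)$ of that of $W$. For $W^0$, the non-leaf histories in a piece of label $b$ are $b$-regular, the unforced rigid positions have margin at least $3\rho$, and the test holds.

The *weight* of a run is its probability in the coin process. Its *cost* is the number of positions that are forced or have margin below $Ha_i$, plus $g$ for each edge joining two pieces.

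The potentials for $W$ and $W^0$ differ by at most $H(a_i-a_*)\le\rho$. So a run has at most $j$ tosses per step.

We shall often cut a run at a stem vertex. The rest is a run of a *suffix plan*, whose root is the current history and whose vector $y_0$ absorbs the earlier terms. Weights multiply, while tosses and costs add. Initial segments of a given length, or ended by a stopping rule, have total weight at most $1$.

For a fixed root, a *block* is an initial segment of the stem of a run, stopped when its number of tosses reaches $g_1$. It is *exceptional for a subspace $E$* if it can be continued along the stem of a run, for at least $D$ steps and with total cost less than $g$, to a pattern with $\|P_Ez\|>\delta_1$.

**Lemma 4.** *Fix $W$, $\mathbf a$ and a plan with fixed root.*

*(a) Take initial stem segments of two runs, each of cost less than $g$. Suppose they differ at a time at least $D$ steps before the end of one of them. Then their last patterns have overlap at most $\delta$.*

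*(b) If $\dim E\le N^{0.56}$, at most $\exp(N^{0.47})$ blocks are exceptional for $E$.*

*Proof.* (a) Both segments lie in one piece, say of label $b$. Consider the anchor of the first run. For this matrix, the non-final histories of both segments are $(b-1)$-light, since the potentials for two anchors differ by at most $2\rho$. A margin at least $Ha_i$ for $W$ is at least $Ha_*$ for it. So both segments are $b$-paths from their last common history, which is $b$-clean.

(b) By (a), distinct exceptional blocks give vectors $z$ with mutual overlaps at most $\delta$. Split $E$ into $\delta_1^2/(16\delta)$ orthogonal subspaces of dimension $O(N^{0.46})$. Each $z$ has projection at least $4\sqrt\delta$ on one of them. It therefore has inner product at least $2\sqrt\delta$ with a point of a $\frac12$-net of the unit sphere of that subspace. If $n$ vectors share a net point, then $4n\delta\le1+n\delta$. The nets have $\exp O(N^{0.46})$ points in all. ∎

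### 3.3 Widening the bands.

A *scheme* is a list of at most $N^{0.6}$ plans with the same profile. The vector $y_0$ of a member may be the pattern at a prescribed place in an earlier member. Each member is cut at a prescribed stem vertex into a *head* and a *tail*. For a random root the tail is the whole run. A member without a test has no tail.

A *tuple* is a list of runs for the scheme, and its weight is the product of their weights. It is *separated* if no pattern of a tail, root history included, is near a pattern of another member. Leaves and exempt patterns are disregarded here.

**Proposition 2.** *Let $\mathbf a$ have level $\ell\ge1$. Let $Z$ be the weight of the separated tuples whose $l$-th tail has at least $k_l$ tosses on its stem and cost at most $\omega_l$, with at most $K$ tosses in all tails together.*

*Let $\mu_l(\omega)$, a function of $W$, bound the weight of the runs of the $l$-th tail plan with at least $k_l$ stem tosses and cost at most $\omega$. This bound is to hold for all widths of level less than $\ell$, all heads and all earlier members. Then*
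$$\mathbb EZ\le e^{-K}+e^{O(NL)}\max\Big\{\mathbb E\prod_l\mu_l(\omega_l')\ :\ \sum_l\omega'_l\le\sum_l\omega_l+Nq\Big\}.$$

*Proof.* **Elementary moves.** Fix all the patterns of a separated tuple. By (R2), the Gram matrix along a branch is, up to entries $O(\delta)$, diagonally dominant with bandwidth $D$. Truncate the Neumann series of the inverse of this band matrix after $D$ terms.

This gives vectors $z_v^*$, each a combination of patterns within $D^2$ steps of $v$. The matrix of coefficients has bounded row and column sums. For the vertices $v$ used below, separation gives
$$\langle z_v^*,z_{v'}\rangle=1_{v=v'}+O(\delta_1)$$
for all non-leaf, non-exempt patterns of the tuple.

For a non-rigid tail position $(v,i)$, with parent vertex $v^-$, put
$$y_v=z^*_{v^-}-\gamma(1-\eta_{v,i})z_v^*,$$
omitting the second term if $v$ is a leaf. Adding $y_v/N$ to row $i$ raises one input and cancels its effect at the next step. So $V_{v,i}$ changes by $1+O(\delta_1)$, and every other non-rigid potential of the row changes by $O(\delta_1)$.

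Take at most $q$ such positions in row $i$, with margins of modulus at most $u\le3Ha_i$, and a number $0<|\zeta|\le1$. There is a unique combination of their vectors $y_v/N$ whose addition multiplies these margins by $\zeta$. This defines an affine map of the row, with Jacobian $|\zeta|$ for each chosen position.

The other non-rigid margins move by at most $Cq\delta_1u\le\chi a_i$. The row moves by at most $Cu\sqrt{q/N}$ in Euclidean norm. For an unsaturated row this is less than $\rho/(2\sqrt N)$. So rigid positions keep their outcome, and the Gaussian density of the row changes by a factor at most $e^{C\sqrt N\rho}\le2$.

**Too many small margins.** A *candidate* is an unforced tail position in an unsaturated row, not a toss, with margin below $3Ha_i$. Candidates are not rigid. Let $n_i$ be their number in row $i$.

Consider the tuples with $\sum_i\min(n_i,q)\ge100HK$. Choose $K$ candidates among the first $q$ of each row, which can be done in at least $(100H)^K$ ways. Multiply their margins by $1/(4H)$.

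For the new matrix, the same patterns are an outcome of the coin process, with the chosen positions as $K$ extra tosses. Given this outcome, the chosen set is one of at most $4^K$ subsets of the tail tosses. All outcomes together have weight $1$. Changing variables, the expected weight of these tuples is at most
$$2^N(100H)^{-K}(4H)^K\,2^K\,4^K\le e^{-K}.$$

**Reflection.** For the other tuples, at most $100HK/q\le N/4$ rows have $n_i\ge q$. So at least $N/4$ unsaturated rows have $n_i<q$.

In each such row choose a grid value $a_i'\in[2a_i,2.9a_i]$ with no candidate margin within $2\chi a_i'$ of it. This is possible because there are at least $q$ disjoint such bands. Put $a_i'=a_i$ in the other rows. Then $\mathbf a'$ has level less than $\ell$.

Call *new* the candidates with margin below $a_i'$. Divide the weight of the tuple equally among all subsets of the new positions. For each subset, multiply its margins by $-1$.

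For the new matrix, each head is an outcome of the $\mathbf a$-process with the same tosses. Each tail is an $\mathbf a'$-run whose tosses are the old ones and all the new positions. Indeed (R1) holds by the choice of $\mathbf a'$. The same anchor serves, because row $i$ has moved by at most $H(a_i'-a_i)/(2\sqrt N)$.

So the share of weight is exactly the weight of the resulting heads and tails. The total cost of the tails has increased by at most $100HK\le Nq$. Given the patterns and $\mathbf a'$, the subset can be read from the new matrix: it consists of the unforced positions with margin below $-a_i$.

We may therefore change variables without multiplicity, losing only $2^N$. Sum over $\mathbf a'$ and the new costs, and then over tails and heads from the last member to the first. ∎

## 4 The widest bands.

In this section $\mathbf a$ has level $0$. Let $\mathcal G$ be the event that $W$ is as close as (R3) requires to a stable matrix with the given profile, and that the added part of $\hat W$ has norm at most $2$.

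We *explore* a plan as follows. Observe $\mathbf 1$ and $p$. For each pattern whose input is needed, observe $\hat z=z+\varsigma e_l$, with a new $e_l$ and $\varsigma=a_*/N^2$. Run the coin process with these slightly noisy inputs. On $\mathcal G$, condition (R1) shows that each run is still produced with probability equal to its weight.

Several explorations may follow one another. A pattern is *fresh* if $\|P_Uz\|\le r_2$, where $U$ is the span of all earlier observations.

**Lemma 5.** *Let $E$ be the projection to $\mathbb R^N$ of the span of the earlier observations. Observe successively a spread sequence of $n\le2N^{0.55}$ patterns. At most $n/10+CL\sum_t\|P_Ez_t\|^2$ of them are not fresh.*

*Proof.* Write the Gram matrix of the vectors $z_t/\|z_t\|$ as $I+A+B$, where $A$ holds the entries with $0<|t-t'|<D$. Then $\|A\|\le Cr_3$.

Any $1/\delta$ patterns have a Gram matrix of norm at most $4$. By (9), the squared overlaps of $z_t$ with such a group, taken at times $\le t-D$, add up to at most $5\delta^2$. Hence $\operatorname{tr}B^2\le Cn\delta^2(1+n\delta)$ and $\operatorname{tr}|B|\le CnN^{-0.025}$.

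Let $\mu_l$ be the eigenvalues of the Gram matrix of the $P_E^\perp z_t/\|z_t\|$. Expressing Gram determinants by successive distances, we get
$$\prod_t\frac{\|P_U^\perp\hat z_t\|^2}{\|z_t\|^2}\ge\prod_l(\varsigma^2+\mu_l).$$
For $\mu\ge0$ we have $-\log(\varsigma^2+\mu)\le Cr_3+L(1-\|A\|-\mu)_+$. Also
$$\sum_l(1-\|A\|-\mu_l)_+\le\operatorname{tr}|B|+C\sum_t\|P_Ez_t\|^2 .$$
Taking logarithms gives $\sum\|P_Uz_t\|^2\le Cr_3n+CL\sum\|P_Ez_t\|^2$. We conclude since $r_3\ll r_2^2$. ∎

**Lemma 6.** *Let $\kappa$ be the strength of the test. Suppose the exploration starts at a random root, or reaches a fresh vertex at least $L$ steps before the end of the stem. Continue for at most $N^{0.2}$ generations.*

*With $O(1)$ extra observations per vertex, there is an event, determined by the observations and of conditional probability at most $e^{-3\kappa}$, outside which the following is true. If $\mathcal G$ holds and the outcome is an initial part of a run, then all patterns more than $D$ steps later are fresh with respect to the preceding generations. Moreover the test fails if all leaves are reached.*

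*Proof.* We discard the failures of the concentration estimates used below, and argue on $\mathcal G$.

*Staying near the profile.* Apply Lemma 2 at each vertex, treating the two arms together. From a fresh pattern, the first vector $m$ is within $Cr_2$ of $p^0$. By (2), after a bounded number of steps all patterns satisfy

$$\|P_Uz\|\le C\gamma_0,\tag{10}$$

where $U$ is observed before their generation. The same holds from a random root. Since $\mathbf 1,p\in U$, this also gives $\|z\|^2=\sigma^2+O(\gamma_0)$.

*Contraction.* Whether $U$ is contracting is determined by the observations. If it is not, choose Jacobians $A_l$ and a unit vector $x\in U$ that show this. Observe the vectors needed to compute $A_{k_*}\cdots A_1x$.

Write $A_l=A_lP_U+\Lambda_l'\tilde WP_U^\perp$. By Lemma 1, outside probability $e^{-cN}$, the terms containing $\tilde W$ have negligible projection on $U$. Then $\|A_{k_*}\cdots A_1\|>1/4$, which contradicts $\mathcal G$. So we may assume that $U$ is contracting at every generation.

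*Mean-field equations.* Fix a generation at which (10) holds, with its space $U$, and consider the next $D$ generations. Put $v_t=P_Uz_t$, and let $\Delta$ be the Gram matrix of the $P_U^\perp\hat z_t$. Then
$$\hat W\hat z_t=\hat Wv_t+\sum_lQ_{tl}\mathcal N_l,$$
where $Q$ is the Cholesky factor of $\Delta$ and the $\mathcal N_l$ are independent standard Gaussian vectors.

For deterministic $(v,Q)$ with diagonal bounded below, these inputs drive the independent neurons of §2.4. Outside probability $e^{-cN\varepsilon^2}$, the following quantities are within $\varepsilon$ of their expectations: the projections of their patterns on $U$, their mutual inner products, and their inner products with one given unit vector. In addition, fewer than $N\varepsilon^2$ neurons come within $N^{-5}$ of $\theta$.

Take a union bound over an $N^{-10}$-net of the $(v,Q)$, which has at most $\exp(N^{0.57})$ points. The explored patterns agree with those at the nearest net point, except at the neurons just mentioned and at those with a toss or a forced position. So (5) holds up to $O(\varepsilon)$.

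Along one branch, (10) supplies the other conditions for a solution. By (6), if $y$ is known $k\le D$ generations before $z$, then

$$|\langle z,y\rangle|\le C(\varepsilon+e^{-ck})\|y\|.\tag{11}$$

*Tests on paths.* Since $\varepsilon=o(\delta)$, (11) rules out the linear test. By (10) and (11), the sum in (8) is at most $C\sqrt{\gamma_0}+CD\varepsilon$. Taking also $y=\mathbf 1$ in (11), we rule out the local test.

For the crowd test, observe the leaf. The next potentials are conditionally independent with bounded density. More than $j$ of them lie within $6D\rho$ of $\theta$ with probability at most $(CND\rho/j)^j\le e^{-4j}$.

*The fork test.* Let $d$ be the number of neurons at which the two arms differ in a given generation. At first $1\le d\le G$. We claim that as long as $d\le r_1^2N$, the next value is at least $c\sqrt{Nd}\ge2d$, outside probability $e^{-c\sqrt N}$.

Put $x=\hat z-\hat z'$ and $w=P_U^\perp(\hat z+\hat z')$. Write $x=x'+\zeta w$ with $x'\perp w$. By (10), $|\zeta|\le Cr_1\|x\|$. Observe $x'$ first, which leaves $\hat Ww$ independent.

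Fewer than $2d$ neurons have disagreed so far. On the others, the contribution of earlier inputs to $V-V'$ has norm at most $C\gamma_0\|x\|$. By Proposition 1(a), there are at least $N/3$ neurons for which the known part of $V-V'$ has modulus at least $\|x\|/4$, and the known part of $V+V'$ is bounded.

For such a neuron, the two potentials lie on opposite sides of $\theta$ whenever $|V+V'-2\theta|<\|x\|/8$. These events are independent and have probability at least $c\|x\|$. Tosses and forced positions affect only $o(\sqrt N)$ neurons. This proves the claim.

By (10) and Hoeffding's inequality, the inner product $\varrho=\langle z,z'\rangle$ evolves by $\varrho\mapsto\psi(\varrho)+O(\sqrt{\gamma_0})$. When $d$ first exceeds $r_1^2N$, we have $-C\sqrt{\gamma_0}\le\varrho\le\sigma^2-r_1^2/4$. By (3), $|\varrho|\le r_1/2$ from generation $D/2$ on.

If the arm lengths differ by at least $D/4$, apply (11) with $y$ the earlier leaf. Otherwise apply the mean-field equations with two branches, starting $D/2$ generations before the later leaf, and use (6). In both cases the leaves have overlap $O(\varepsilon)$. ∎

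From now on $\kappa$ takes one of the values $j$, $\sqrt N/D$, $N^{3/5}/D^2$, $N^{3/5}/D$.

**Proposition 3.** *Outside probability $e^{-R}$, the following holds for all $\kappa$, all widths of level $0$ and all plans of strength at least $\kappa$. The runs with at most $\kappa D^{55}$ tosses, at least $k$ of them on the stem, and cost at most $\omega$, have weight at most*
$$N^2e^{-\kappa}+\exp(-k/4+\beta\omega+g_2/2).$$
*For a random root the second term may be omitted.*

*Proof.* Only runs with at most $\kappa D^{55}$ tosses are considered. Put $\nu=N\rho/(H^2D)$ and $n_0=2\kappa D^{55}/\nu$, so that $L\ll n_0\le N^{0.11}$.

After a fresh pattern, on $\mathcal G$, at least $N/3$ saturated neurons each produce a toss independently with probability at least $c\rho/H^2$. So the conditional mean of $e^{-\#\text{tosses}}$ at this step is at most $e^{-4\nu}$.

Given the earlier observations, a *probe* is an initial part of a run, of one of two kinds.

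1. A stem segment of length $n\in[n_0,N^{0.55}]$ with at least $n/2$ fresh non-final vertices. Its *price* is $\nu n/2$.
2. Suppose the root is random, or there is a fresh vertex at a time $\le n_0$ and at least $L$ steps before the end of the stem. The probe is the whole run if its depth is at most $3n_0$. Otherwise it is the first $3n_0$ steps of a longest branch. Its price is $\kappa$.

For the second kind we make the extra observations of Lemma 6, from the random root or from the first fresh vertex. By that lemma and the bound on tosses, producing a probe of a given kind and length on $\mathcal G$ requires an observable event of conditional probability at most $e^{-2\,\mathrm{price}}$.

Consider sequences of probes, each explored after the preceding ones, stopped when their total price reaches $4R$. They use fewer than $N^{0.56}$ observations. Let $\Sigma$ be the sum, over these sequences, of their weight times $e^{\text{total price}}$. Then $\mathbb E[\Sigma1_{\mathcal G}]\le e^{-2R}$.

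Take a union bound. Outside probability $e^{-R}$ for $W$, the added part of $\hat W$ can be chosen, of norm at most $2$, so that $\Sigma<1$ for all plans, widths and $\kappa$. This has two consequences.

First, no run with fixed root has a stem longer than $N^{0.55}$. Indeed, by Lemma 5 with $E=\operatorname{span}(\mathbf 1,p)$, its beginning would be a single probe contributing more than $1$ to $\Sigma$.

Second, for each plan there is a sequence of probes, of total price less than $4R$, after which the probes of every kind and length have weight at most $e^{-\mathrm{price}}$. Otherwise we could always extend, and would get $\Sigma\ge1$. Fix such a sequence, and let $E$ be its subspace as in Lemma 5. The probes available after it have total weight at most $Ne^{-\kappa}$. This settles the case of a random root.

For a fixed root, cut the stem into successive blocks. Let the $l$-th block start at $\tau_l$ and have length $n_l$. Let $E_l$ be the subspace of the suffix plan at $\tau_l$. Call the block *good* if $[\tau_l,\tau_l+D^{22}n_l+L]$ lies in the stem and has cost less than $g$.

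Suppose a good block is not exceptional for $E_l$. By Lemma 5, at least half of the $D^{22}n_l$ vertices from $\tau_l$ on are fresh, so a probe starts at $\tau_l$. The runs in which this happens have weight at most $N^2e^{-\kappa}$.

In the remaining runs all good blocks are exceptional. The vertices of the stem are covered by at most $\omega/g+1$ intervals of cost less than $g$. A block that is not good covers at least a fraction $1/(2D^{22})$ of the distance to the end of its interval. So at most
$$n'=3D^{22}(\omega/g+1)\log N$$
blocks are not good.

By Lemma 4(b), a block is exceptional with conditional probability at most $e^{-0.6g_1}$. Consider the first $n=\lfloor k/2g_1\rfloor$ blocks. The remaining runs have weight at most $2^ne^{-0.6g_1(n-n')}$, which is less than the second term. ∎

## 5 Induction on the width.

### 5.1 Coin tosses spread the raster.

Put $\kappa_1=N^{3/5}/D$ and $\beta_\ell=(\ell+1)\beta$.

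**Proposition 4.** *Outside probability $e^{-R/10}$, the following holds for all widths, all linear plans with fixed root, and all $k\le\kappa_1$. The runs with at least $k$ tosses and cost at most $\omega$ have weight at most*
$$\exp\big(-k/8+\beta_L\omega+(L+1)g_2\big).$$

*Proof.* Let $\xi_\ell(W)\in[0,1/4]$ be the least nonnegative number such that, for all widths of level at most $\ell$, these weights are at most
$$\exp\big(-(1/4-\xi_\ell)k+\beta_\ell\omega+(\ell+1)g_2\big).$$
We prove that $\mathbb Ee^{R\xi_\ell}\le e^{C(\ell+1)NL}$. Since $R\gg NL^2$, Markov's inequality then gives the proposition.

By cutting at the last vertex that leaves $k$ tosses, we may restrict to runs with at most $\kappa_1+j$ tosses, losing a factor $7T$. So Proposition 3 gives $\xi_0=0$ outside probability $e^{-R}$. Now fix widths of level $\ell\ge1$ and a plan.

**Ears.** For a run, let $\tau$ be the end of its first block. Let $Y_0$ be the set of patterns, root history included, that occur before time $\tau+L$ in some run whose cost up to that time is less than $g$.

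Given another set $Y$ of patterns, consider a run that is longer than $\tau+3L$ and has cost less than $g$ up to that time. Stop it at the first time $t$ at which one of the following happens:

- $t\ge\tau+L$ and the pattern is near $Y$;
- $t\ge\tau+2L$ and the pattern is near $Y_0$;
- the run ends.

If $t>\tau+3L$, call the stopped segment an *ear*, with tail starting at $\tau+3L$. It is a run of a linear plan. If the tail has $k$ tosses and cost $\omega$, put $\Psi=k/4-\beta_{\ell-1}\omega-\ell g_2$.

Build tuples by adding ears one at a time. At each stage, $Y$ is the set of patterns of the earlier ears from their time $\tau+L$ on. Before an ear that stops near a point of $Y_0$, insert as a member without test the initial segment that produces this point. That member has weight at least $2^{-2g_1}$. Stop when $\sum(k_l+g_1)$ reaches $R-N$. All these tuples are separated.

Let $\Xi$ be the sum of weight times $\exp\sum\Psi_l$, over all completed tuples, plans and widths. There are $e^{O(NL)}$ choices of scheme, widths and numbers $k_l,\omega_l$. Since $\beta_LNq\le2N$, Proposition 2 gives

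$$\mathbb E\,\Xi\le e^{O(NL)}\,\mathbb Ee^{R\xi_{\ell-1}}.\tag{12}$$

Take $\xi\in(0,1/4]$ with $e^{\xi(R-N)}>\Xi$. Then every plan has a set $Y$, of size $e^{O(D)}$, for which

$$\sum_{\text{ears}}\text{weight}\cdot e^{\Psi-\xi k}\le e^{3g_1}.\tag{13}$$

Otherwise each extension would multiply the sum of weight times $\exp\sum(\Psi_l-\xi(k_l+g_1))$ by at least $1$. This would give $\Xi\ge e^{\xi(R-N)}$.

**A renewal inequality.** Give a segment with $k$ tosses and cost $\omega$ the value
$$\text{weight}\cdot\exp\big((1/4-\xi)k-\beta_\ell\omega\big).$$
Values multiply under cutting. Let $S$ be the maximum, over linear plans with fixed root, of the total value of their runs. Take a maximizing plan and its set $Y$. A run has at most $2g_1$ tosses up to time $\tau+3L$. We sort the runs by the first of the following cases that applies.

1. The run ends by time $\tau+3L$, or has no block. These runs contribute at most $e^{g_1}$.
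2. Its cost reaches $g$ by time $\tau+3L$. Cutting there gives at most $e^{g_1-\beta g}S$.
3. It is stopped before its end, with cost less than $g$. It cannot have been stopped by $Y_0$. Indeed, a segment producing a point of $Y_0$ either differs from the run within the first block, or has the same $\tau$ and gives a pattern more than $L$ steps earlier. In both cases Lemma 4(a) or (R2) applies. So the first block is exceptional for the line through a point of $Y$. Cutting at $\tau$ gives at most $|Y|\exp(N^{0.47}-g_1/4)\,S$.
4. It is stopped before its end, with cost at least $g$. By (13) and $\beta_\ell-\beta_{\ell-1}=\beta$, these runs contribute at most $e^{4g_1+\ell g_2-\beta g}S$.
5. It is itself an ear. By (13), these runs contribute at most $e^{4g_1+\ell g_2}$.

Since $\beta g=DLg_2$, the coefficients of $S$ add up to $o(1)$. Hence $7TS\le e^{(\ell+1)g_2}$. This is the required bound at level $\ell$, with $\xi$ in place of $\xi_\ell$. Thus
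$$e^{(R-N)\xi_\ell}\le\max\big(e^{R\xi_{\ell-1}},\Xi\big),$$
and (12) completes the induction. ∎

### 5.2 All tests are unlikely.

**Proposition 5.** *Let $\kappa\in\{j,\sqrt N/D,N^{3/5}/D^2\}$. Whp, for all widths and all plans with random root and strength at least $\kappa$, the runs of cost at most $\omega$ have weight at most $e^{-\kappa/4+\beta_L\omega}$.*

*Proof.* Put $M=200(\kappa+Lg_2)$ and $n=R/(10\kappa)$. Consider all plans of strength at least $\kappa$, and all widths of level at most $\ell$. For a fixed root, keep only the runs with at least $(\ell+1)M$ stem tosses. Let $X_\ell$ be the maximum, over these choices and over $\omega$, of $e^{-\beta_L\omega}$ times the weight of the runs of cost at most $\omega$. We prove

$$\mathbb EX_\ell^n\le e^{C(\ell+1)NL}e^{-\kappa n/2}.\tag{14}$$

Since $\kappa n\gg NL^2$, this suffices.

We may assume $\beta_L\omega\le\kappa$. We may also assume the conclusion of Proposition 4, whose failure contributes at most $e^{-\kappa n}$. Then, for any linear plan with fixed root, the runs with at least $M/2$ tosses have weight at most $e^{-10\kappa}$.

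An arm of a fork is a run of a linear plan once the stem and the other arm are given. So we may discard the runs with $M$ tosses in an arm.

If the stem has at least $(\ell+1)M$ tosses, cut at the last vertex that leaves this many, losing a factor $7T$. All the runs now have at most $\kappa D^{55}$ tosses. For $\ell=0$, Proposition 3 gives (14).

For $\ell\ge1$, let $w$ be the weight of these runs for one plan. We show that either $w\le e^{-\kappa}$, or separated $n$-tuples have weight at least $(we^{-O(D)})^n$.

*Fixed root.* End the head when its number of tosses reaches $M-j$, and fix the most likely value of this time. The corresponding runs have weight $w'\ge w/7T$, and their tails have at least $\ell M$ stem tosses.

Each pattern of a tail, root history included, is preceded by at least $M/2$ tosses. So the runs in which it is near a given pattern have weight at most $e^{-10\kappa}$. If $w>e^{-\kappa}$, then $n$ runs drawn independently from this family are separated with probability at least $1/2$. The separated tuples thus have weight at least $w'^n/2$.

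*Random root.* Choose the members one at a time. If a run has a non-exempt, non-leaf pattern near such a pattern of an earlier member, keep only the path to a first one. This path is a run of a linear plan. Otherwise keep the whole run.

The resulting tuples are separated. At each stage the possible members have weight at least $w$, since every run extends one of them. So the tuples have weight at least $w^n$, distributed over $e^{O(Dn)}$ schemes.

In both cases the tails have at most $n\kappa D^{55}\le K$ tosses. Apply Proposition 2 with $\mu_l(\omega)=e^{\beta_L\omega}X_{\ell-1}$, and sum over schemes and widths. We obtain
$$\mathbb EX_\ell^n\le e^{O(NL)}\big(e^{-\kappa n}+\mathbb EX_{\ell-1}^n\big),$$
which gives (14). ∎

## 6 Back to the deterministic dynamics.

### 6.1 Distance to the singularity set.

We must still show that the true raster avoids the narrowest bands. By (1), $V_i(t)=(Wx_{t,i})_i$, where $x_{t,i}$ is the discounted sum of the patterns since the last reset of neuron $i$.

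**Lemma 7.** *Suppose a raster is spread on $[L,t)$. Fix $i$, and take $n\le N/D^6$ times in $(3L,t]$ at mutual distances at least $2D$. The Gram matrix of the corresponding vectors $x_{t',i}$ has at least $n/4$ eigenvalues larger than $c$.*

*Proof.* Centre the patterns, keep the $D$ most recent terms of each sum, and normalize. Let $Q$ be the Gram matrix of the resulting vectors, plus $I/N$.

Put $k=\min(n,s_0/D)$. By (9) and successive Schur complements, every principal minor of $Q$ of order $k$ is at least $(1-C\delta^2)^k$. With $\pi=k/n$, the eigenvalues $\mu_l$ of $Q$ therefore satisfy
$$\prod_l(1-\pi+\pi\mu_l)\ge\binom nk\pi^k(1-\pi)^{n-k}(1-C\delta^2)^k.$$
The binomial probability here is at least $1/(n+1)$, and equals $1$ if $k=n$. Since $\sum\mu_l=n+n/N$, it follows that
$$\sum_l\big[\pi(\mu_l-1)-\log(1+\pi(\mu_l-1))\big]\le C\delta^2k .$$
All the terms are nonnegative, and each $\mu_l\le1/2$ contributes at least $\pi^2/8$. So only $C\delta^2n^2/k=o(n)$ eigenvalues are that small.

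The truncation is negligible, and undoing the centring is a perturbation of rank one. Finally, at least one eigenvalue is always large, because $\|x_{t',i}\|\ge c$. ∎

Call *trajectory* the raster of (1) with at most one flip, made after time $3L$.

**Lemma 8.** *Whp, for every $t\le T$ and every trajectory that is spread on $[L,t)$, we have $|V_i(t')-\theta|\ge e^{-2D^9}$ for all $i$ and all $1\le t'\le t$.*

*Proof.* Assume (4). Put $\Gamma_0=e^{D^8}$ and $k_{\max}=N/D^5$. Fix $i$ and $u=\Gamma_0^{-l}$, with $1\le l\le2D$. Call a time *coarse* if $|V_i-\theta|<u$, and *fine* if $|V_i-\theta|<u/\Gamma_0$.

We show that no time interval in $(3L,t]$ contains at least $k$ fine times and at most $4k$ coarse times, in each of two cases:

- $k=k_{\max}$ and the interval is arbitrary;
- $1\le k\le k_{\max}$ and the interval is $(3L,t]$.

Write row $i$ as $w'+(u/N)w''$, where $w',w''$ are independent Gaussian vectors and $w''$ has the law of a row. Outside probability $e^{-cN}$, the second term changes each potential by less than $u/4$. Condition on $w'$, on the other rows and on the initial pattern.

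In the first case, specify the flip, the start of the interval, and the last firing time $t_1$ of neuron $i$ before it (or $t_1=0$). Specify also the first firing time of every neuron from $t_1$ on. There are $e^{O(ND)}$ choices. Because of the reset, no other information on the past is needed. In the second case specify only the flip, since by (4) the first $3L$ steps are already determined.

The raster is then determined by the outcomes of neuron $i$ at those times of the interval when its potential, computed with $w'$, is within $u/2$ of $\theta$. These times are coarse, and they include all the fine ones. So there are at most $2^{8k}$ possibilities for the outcomes and for a set of $n=\lceil k/2D\rceil$ fine times spaced by $2D$.

We need consider only the possibilities satisfying the conclusion of Lemma 7. For each of them, the $n$ potentials form a Gaussian vector with at least $n/4$ principal standard deviations larger than $cu/N$. All $n$ times are fine with probability at most $(CN^2/\Gamma_0)^{n/4}$.

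The total is at most $\Gamma_0^{-n/5}$. This beats the union bound, which is $e^{O(ND)}$ in the first case and $e^{O(D)}$ in the second.

It follows that there are at least twice as many coarse times as fine times. When there are more than $k_{\max}$ fine times, split them into groups of $k_{\max}$ to see this. Since $2^{2D-1}>T$, no time remains at scale $\Gamma_0^{-2D}$. ∎

### 6.2 Proof of Theorem 2.

Assume that $W$ is stable, and that (4) and the conclusion of Lemma 8 hold. Use the profile of $W$, the widths $a_i=a_*$, and $W$ as its own anchor. We consider runs without tosses that start from the actual initial pattern. For a given plan, the probability that such a run exists, given $W$, is at most the total weight of the runs.

Proposition 5 and a union bound show that whp no such run exists for the following plans with random root.

- Linear and local plans with $y_0=0$ and cost at most $2G$. There are $e^{O(s_0D)}$ of them, and we take $\kappa=N^{3/5}/D^2$.
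- Fork plans with cost at most $2G$. There are $e^{O(GD)}$ of them, and we take $\kappa=\sqrt N/D$.
- Crowd plans with a single piece, at most $j/D^2$ forced positions up to time $3L$, at most one later, and cost at most $j/D^2+1$. There are $e^{o(j)}$ of them, and we take $\kappa=j$.

A *track of rank $b\le b_0$* is built as follows. Start with a trajectory up to a time $t\in[3L,T]$, whose histories at times in $[3L,t)$ are $b_0$-regular. Continue with a $b_0$-path, then a $(b_0-1)$-path, and so on down to a $(b+1)$-path. These paths may be empty. We require that the non-final histories of each $b'$-path be $(b'-1)$-regular.

A track determines a plan. Cut each $b'$-path into two pieces of label $b'-1$. Force the margins below $3\rho$ up to time $3L$, and the margins below $Ha_*$ afterwards. If the non-final patterns are spread from time $L$ on, then Lemma 8 shows that the flip is the only later forced position on the trajectory. The bounds on forced positions, pieces and cost then hold.

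**Step 1: every track is spread from time $L$ on.** Stop at a first violation. If (8) fails, we have a run of a local plan.

If (9) fails, normalize the coefficients so that $\|y\|^2+\frac1N\sum c_{t'}^2=N^4$, and round them to integers. This changes $y$ by at most $N$ in norm, and gives a run of a linear plan. Both possibilities have been excluded.

**Step 2: the final history of a track of rank $b$ is $b$-clean.** We argue by induction on $b$. The case $b=0$ is empty.

Suppose two $b$-paths from the final history violate cleanliness, and choose them with minimal total length. Their non-final histories are $(b-1)$-light. Proceed along either path. Each of these histories in turn ends a track of rank $b-1$, so it is $(b-1)$-clean.

The track and the two paths thus form a fork with regular pieces. Both branches are spread by Step 1. The condition across the arms in (R2) holds by minimality. Force also the margins below $3\rho$ within $2L$ steps of the branch vertex. By lightness and (4), there are $O(Lj)$ of them. We obtain a run of a fork plan, which has been excluded.

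**Step 3: every trajectory is regular up to time $T$.** Suppose its histories at times in $[3L,t)$ are $b_0$-regular. Then the trajectory up to $t$ is a track of rank $b_0$. Its last history is $b_0$-clean by Step 2. It is also $b_0$-light, since otherwise we would have a run of a crowd plan. Induction on $t$ proves the claim.

So every trajectory is spread on $[L,T]$. Items 1 and 2 of the theorem follow from (8) and (9). Item 4 is Lemma 8.

For item 3, the flipped and unflipped rasters are $b_0$-paths from their common history at time $t_1-1$, which is $b_0$-clean. This handles $t'\ge t_1$. For $t'<t_1$, use the fact that the flipped raster is spread. ∎

## 7 Discussion.

### 7.1 The order of limits.

The results give a precise form, for small $\gamma$, to the picture proposed in [1]. Above the transition, the raster of a single large network is locally stable. Yet it is macroscopically sensitive to every spike, and non-recurrent, for longer than any power of $N$. Throughout that time its activity stays within $N^{-1/5}$ of the value given by the mean-field equations (5).

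The sharp threshold enters twice. It turns $d$ differing spikes into about $\sqrt{Nd}$ at the next step. It also lets the dynamics read finer and finer digits of the weights. The reset is what limits the memory of the network in Lemma 8.

### 7.2 What remains open.

The exponent $10^{-6}$ is not optimized, and the expected lifetime $e^{cN}$ is not proved. We bound the sum of the transient and the period, not each separately. We do not decide whether the network eventually dies or reaches an active cycle.

The constant $\gamma_0$ is not explicit, and may tend to $0$ as $J\to J_c$. So for a fixed $\gamma>0$ a range of couplings around $J_c$ is left open. Reaching all $\gamma<1$ would require, in particular, a non-perturbative analysis of the stability of (5).
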